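# Variance Optimality of Block-Regularized $m\times2$ Cross Validation for Arbitrary Learning Algorithms

Claude

*Autonomous unpublished manuscript*

Block-regularized $m\times 2$ cross validation keeps the overlap of any two training sets close to $n/4$, where $n$ is the sample size. Its variance optimality has been derived by treating the covariance of two hold-out estimators as a convex quadratic function of their overlap. We remove this assumption. For large $n$, every symmetric learning algorithm, and every square-integrable loss, the balanced scheme is no worse than a block-regularized scheme, and the latter is no worse than random partitioning, up to a factor $1+O((\log m)^4/n^2)$. The order of this correction is sharp, so the exact inequalities are false in general. We show that their validity is decided, up to a superpolynomially small margin, by the sign of a single curvature parameter. We also find the exact worst-case variance ratio of the balanced scheme to the best scheme for $m\le n/2+1$. Finally, we construct a slightly unbalanced scheme whose variance never exceeds that of random partitioning by more than a factor $1+\exp(-n^{1/6})$.

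## 1 Introduction

Averaging $m$ replications of two-fold cross validation is a standard way to estimate a generalization error and to compare algorithms (Dietterich, 1998; Alpaydin, 1999). The choice of the $m$ partitions affects the variance of the average but not its mean. McCarthy (1976) took the partitions from an orthogonal array, and Wang, Wang, Jia, and Li (2014) studied three partitions whose training sets overlap pairwise in $n/4$ samples.

Wang, Wang, Li, Yang, and Yang (2017) treated general $m$. They call a partition set *block-regularized* if all overlaps are near $n/4$, and *balanced* if all equal $n/4$. Their main theorem orders the variances under random, block-regularized, and balanced partitioning:

$$V_{\rm rand}\ \ge\ V(\mathbb S^b)\ \ge\ V^*. \tag{1.1}$$

The proof uses covariances $\omega,\tau,\gamma$ of individual losses. It needs $\omega+\gamma>2\tau$, which those authors examine for mean regression and linear regression. It also treats the covariances as independent of the overlap, although their remark 4 notes that they are not. The following example, verified in section 4, shows that this simplification can reverse the conclusion.

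**Example 1.** Each sample consists of a uniform predictor $u\in[0,1)$ and an independent fair label $y=\pm1$. For a training set $S$, let $\pi_S$ be the average of $y_iy_jy_k$ over its triples. The classifier predicts $+1$ at $u$ exactly when the fractional part of $u+2\sum_{i\in S}u_i$ is below $(1+\pi_S)/2$. Under zero-one loss, $\omega+\gamma>2\tau$. Yet for large $n$, the balanced scheme has strictly larger variance than random partitioning and than every unbalanced block-regularized scheme.

Other design results do not settle what remains of equation 1.1. For incomplete U-statistics with a symmetric kernel, the covariance is convex in the overlap, which favors equal overlaps (Lee, 1982). A loss, however, is not symmetric between its training and test samples. Fuchs and Krautenbacher (2016) decomposed the variance of resampling designs for such kernels.

The closest recent work is by O'Connell and Speiser (2026). They derive an exact variance identity from the Hoeffding decomposition, and show that the noise due to splitting vanishes through order two when every pair of samples shares a fold equally often. With two folds, this requires at least $n-1$ replications. Pintelas (2026) and Du, Liu, Li, and Guo (2026) prove sharp bounds over all symmetric learners, for one partition and for independent partitions, respectively. Their bounds compare cross validation with its naive standard error.

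In this paper, we compare partition sets while controlling interactions of all orders, with no stability assumption and uniformly in $m$. The main observation is that the central differences of the covariance function obey a chain of linear inequalities, apart from very high orders of interaction. These inequalities turn convexity at the single point $n/4$ into convexity everywhere.

Section 2 fixes the notation. Section 3 proves the general form of equation 1.1 and the criterion for exact optimality. Section 4 shows that these results are sharp. Section 5 constructs the slightly unbalanced scheme, and section 6 concludes. The appendix treats two regression models.

## 2 Notations and Definitions

The samples $z_1,\dots,z_n$ are i.i.d., and $n=2N=4M$ for an integer $M$. The algorithm $\mathcal A$ is *symmetric*: its output does not depend on the order of the training samples. We write $\ell(S,j)=L(\mathcal A(\{z_i\}_{i\in S}),z_j)$ for $j\notin S$. The only further assumption is $E\,\ell(S,j)^2<\infty$.

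**Definition 1.** *A partition is specified by a set $S\subset\{1,\dots,n\}$ of size $N$. A partition set is a list $\mathbb S=(S_1,\dots,S_m)$, chosen independently of the data. Its overlaps are $\phi_{ij}=|S_i\cap S_j|$ for $i\ne j$. The hold-out, two-fold, and $m\times2$ estimators are*

$$\hat\mu_{HO}(S)=\frac1N\sum_{j\notin S}\ell(S,j),\qquad \hat\mu(S)=\frac{\hat\mu_{HO}(S)+\hat\mu_{HO}(S^c)}2,\qquad \hat\mu_{m\times2}(\mathbb S)=\frac1m\sum_{i=1}^m\hat\mu(S_i).$$

For $|S\cap S'|=x$, let $f(x)=\mathrm{Cov}(\hat\mu_{HO}(S),\hat\mu_{HO}(S'))$ and $g(x)=\mathrm{Cov}(\hat\mu(S),\hat\mu(S'))$. Then

$$g(x)=\frac{f(x)+f(N-x)}2,\qquad V(\mathbb S)\triangleq\mathrm{Var}(\hat\mu_{m\times2}(\mathbb S))=\frac{g(N)}m+\frac1{m^2}\sum_{i\ne j}g(\phi_{ij}). \tag{2.1}$$

Let $M+X$ be the overlap of two independent uniform partitions. It is hypergeometric, $EX^2=M^2/(4M-1)$, and $2X/\sqrt M$ is asymptotically standard normal. The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, theorem 4). Comparison with a sum of $N$ independent variables $\pm\frac12$ gives

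$$\frac{EX^{2k}}{(2k)!}\le\frac{(M/4)^k}{k!},\qquad \Pr(|X|>M/2)\le2e^{-M/4}. \tag{2.2}$$

In particular, all absolute moments of $2X/\sqrt M$ converge to the normal ones.

**Definition 2.** *A partition set is* balanced *if every $\phi_{ij}=M$. It is* block-regularized, *and written $\mathbb S^b$, if every $|\phi_{ij}-M|\le E|X|$. It is* separated *if no $\phi_{ij}$ lies in $\{1,2,N-2,N-1\}$.*

The first two notions are those of Wang et al. (2017), with the largest regularization parameter they allow. Separation excludes only pairs of partitions that differ by exchanging one or two pairs of samples. The variances for a balanced set and for $m$ independent uniform partitions are

$$V^*=\frac{g(N)}m+\frac{m-1}m\,g(M),\qquad V_{\rm rand}=\frac{g(N)}m+\frac{m-1}m\,Eg(M+X).$$

A balanced set has $m<n$, since its sign vectors are orthogonal to each other and to $(1,\dots,1)$.

**Definition 3.** *Let $W=g(N)-g(M)$, which equals $\frac12E(\hat\mu(S)-\hat\mu(S'))^2$ when $|S\cap S'|=M$. If $W>0$, the* curvature ratio *is*

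$$\kappa=\frac{M^2\,(g(M+1)-g(M))}{W}.$$

**Remark 1.** Take $|S\cap S'|=M$ and distinct $i\notin S$, $j\notin S'$. Then $\mathrm{Cov}(\ell(S,i),\ell(S',j))$ is denoted by $\omega$, $\tau$, or $\gamma$ according as none, one, or both of the relations $i\in S'$ and $j\in S$ hold. Under the assumptions of Wang et al. (2017), $g(M+d)-g(M)=4(\omega+\gamma-2\tau)d^2/n^2$, so $\kappa=1$.

Throughout, $C$ denotes a positive absolute constant that may change from line to line, and $n\ge n_0$ for a sufficiently large absolute constant $n_0$. Every $o(1)$ refers to $n\to\infty$ and is uniform in the other parameters. We set $\binom xj=0$ for $j<0$ and

$$R=n^{1/5},\qquad \eta_n=e^{-2n^{1/6}},\qquad \zeta_n=\frac{\sqrt{N^2+(N-1)^2}-(N-1)}{N^2}\sim\frac{2(\sqrt2-1)}n .$$

## 3 Theoretical Analysis of $\mathrm{Var}(\hat\mu_{m\times2}(\mathbb S))$

Lemma 1 splits $f$ into explicit components. It is a regrouping, for two half-samples, of the identity of O'Connell and Speiser (2026). Lemmas 2 and 3 describe the components of low and high order.

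**Lemma 1.** *The function $f$ is a finite linear combination, with positive coefficients, of functions*

$$\begin{aligned}
U_r(x)&=\binom xr, &&1\le r\le N,\\
P_{r,\alpha}(x)&=\alpha^2\binom xr+\big(2\alpha(N-x)+x\big)\binom x{r-1}+(N-x)^2\binom x{r-2}, &&1\le r\le N+1,\\
Q_r(x)&=(r-1)\,x\binom x{r-1}-(N-x)^2\binom x{r-2}, &&2\le r\le N+1.
\end{aligned}$$

*Here $\alpha\in\mathbb R$, and $\alpha=0$ if $r=N+1$. Each term is itself the covariance function of a family of random variables indexed by partitions.*

**Proof.** By symmetry, the decomposition of Hoeffding (1948) has the form

$$\ell(S,j)-E\ell(S,j)=\sum_{\varnothing\ne T\subseteq S}a_{|T|}(z_T)+N\sum_{T\subseteq S}b_{|T|+1}(z_T;z_j).$$

Each kernel is symmetric in $z_T$ and integrates to zero in each argument. Thus kernels evaluated on different sets of samples are orthogonal.

For $|T|=r$ and $j\in T$, put

$$s_r(z_T)=\frac1r\sum_{i\in T}b_r(z_{T\setminus i};z_i),\qquad t_{T,j}=b_r(z_{T\setminus j};z_j)-s_r(z_T).$$

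Each $t_{T,j}$ is orthogonal to all symmetric functions of $z_T$. Since $\sum_jt_{T,j}=0$, we have $Et_{T,i}t_{T,j}=-Et_{T,j}^2/(r-1)$ for $i\ne j$. Set $a_{N+1}=0$, and write $a_r=\alpha_rs_r+u_r$ with $u_r$ orthogonal to $s_r$. The part of $\hat\mu_{HO}(S)$ that belongs to $T$ is

$$u_r(z_T)\,1_{\{T\subseteq S\}}+s_r(z_T)\big(\alpha_r1_{\{T\subseteq S\}}+1_{\{|T\setminus S|=1\}}\big)+\sum_{j\in T}t_{T,j}\,1_{\{T\setminus S=\{j\}\}}.$$

The three types of summand are mutually orthogonal. If $|S\cap S'|=x$, then among the sets $T$ of size $r$:

- $\binom xr$ lie in both $S$ and $S'$;
- $2(N-x)\binom x{r-1}$ lie in one of them and have exactly one point outside the other;
- $x\binom x{r-1}$ have the same single point outside $S$ and outside $S'$;
- $(N-x)^2\binom x{r-2}$ have a single point outside $S$ and a different single point outside $S'$.

After summation over $T$, the three types therefore have covariances that are nonnegative multiples of $U_r$, $P_{r,\alpha_r}$, and $Q_r$. ∎

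We call these terms *components*, of *low order* if $r\le R$ and of *high order* otherwise. The quantities $g$, $V(\mathbb S)$, $V^*$, $V_{\rm rand}$, and $W$ are linear in $f$, and we use the same symbols for a single component. By lemma 1, every component has $V(\mathbb S)\ge0$, $W\ge0$, and $|g|\le g(N)$.

Write $\delta^2f(x)=f(x+1)-2f(x)+f(x-1)$, and let

$$B_0=1,\qquad B_k(d)=\frac1{(2k)!}\prod_{j=0}^{k-1}(d^2-j^2).$$

Then $\delta^2B_k=B_{k-1}$. At integers $d$,

$$0\le B_{k+1}(d)\le \frac{d^2B_k(d)}{(2k+1)(2k+2)}. \tag{3.1}$$

The $B_k$ form a basis of the even polynomials, so a polynomial $f$ satisfies Stirling's interpolation formula

$$g(M+d)=\sum_{k\ge0}c_kB_k(d),\qquad c_k=\delta^{2k}f(M). \tag{3.2}$$

**Lemma 2.** *A component of low order $r$ has the following properties.*

*i. $c_k+M^2c_{k+1}\ge0$ for every $k\ge1$.*

*ii. If $c_1<0$, then $f=P_{r,\alpha}$ with $r\ge4$, and*

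$$c_0=(16+o(1))\frac{M^r}{r!},\qquad |c_1|\le(2+o(1))\frac{M^{r-3}}{(r-4)!},\qquad c_2=(16+o(1))\frac{M^{r-4}}{(r-4)!},$$

$$g(N)\ge(2-o(1))\,2^r\frac{M^r}{r!}.$$

**Proof.** The coefficient $c_k$ is the forward difference of order $2k$ of $f$ at $M-k$, and it vanishes for $2k>r$. For $U_r$, it equals $\binom{M-k}{r-2k}\ge0$.

With $q=r-2$, we have $Q_r(x)=\binom xq\big((4M-q)x-4M^2\big)$. The product rule for differences gives

$$c_k=\binom{M-k}{q-2k}\big((4M-q)k-qM\big)+2k(4M-q)\binom{M-k}{q-2k+1}.$$

Let $k\ge1$. If $q<2k$, the first term vanishes. Otherwise the second binomial coefficient is at least $(M-q)/q$ times the first, and $q^2=o(M)$. In both cases $c_k\ge0$.

For the remaining components, we display the dependence on $N$ as a superscript. Pascal's rule gives

$$P^N_{r,\alpha}(x+1)-P^N_{r,\alpha}(x)=P^{N-1}_{r-1,\alpha-1}(x).$$

Put $K=M-k$ and $j=r-2k\ge0$. Iterating this identity and completing the square yields

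$$c_k=P^{2K}_{j,\alpha-2k}(K)=\binom Kj\big[(\alpha-2k+\theta_k)^2-\nu_k\big], \tag{3.3}$$

where

$$\theta_k=\frac{Kj}{K-j+1},\qquad \nu_k=\frac{Kj(j-1)(2K-j+2)}{(K-j+1)^2(K-j+2)}.$$

Since $r^2=o(M)$,

$$\theta_k=j+o(1),\qquad \nu_k=(2+o(1))\frac{j(j-1)}M=o(1),\qquad \binom Kj=(1+o(1))\frac{M^j}{j!}.$$

Suppose that $c_k<0$ for some $k\ge1$. Then $j\ge2$ and $\alpha+r-4k=o(1)$. The brackets in equation 3.3 for the indices $k-1$ and $k+1$ are therefore both $16+o(1)$, so

$$c_{k-1}=(16+o(1))\frac{M^{j+2}}{(j+2)!},\qquad |c_k|\le(2+o(1))\frac{M^{j-1}}{(j-2)!},\qquad c_{k+1}=(16+o(1))\frac{M^{j-2}}{(j-2)!}.$$

It follows that $c_k+M^2c_{k+1}>0$. Because $r^4=o(M)$, also $c_{k-1}+M^2c_k>0$. This proves part i, and $k=1$ gives the first three estimates in part ii. Finally, $f(0)=0$ for $r\ge4$, so $g(N)\ge\frac N2\binom N{r-1}\ge2\binom Nr$. ∎

Part i is linear, so it holds for every nonnegative combination of low-order components. We use it in the following form. Suppose that $l\ge1$, $c_l\ge0$, and $0\le\varrho\le1$. If nonnegative weights satisfy $w_{k+1}\le\varrho M^2w_k$ for $k\ge l$, then

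$$\sum_{k\ge l}c_kw_k\ge(1-\varrho)\,c_lw_l. \tag{3.4}$$

Indeed, a negative $c_{k+1}$ is preceded by $c_k\ge M^2|c_{k+1}|$, and hence $|c_{k+1}|w_{k+1}\le\varrho c_kw_k$. The negative terms thus cancel at most a fraction $\varrho$ of each positive term.

**Lemma 3.** *A component of high order has the following properties.*

*i. $|g(M+d)|\le\eta_ng(N)$ for $|d|\le M/2$, and $|Eg(M+X)|\le2\eta_ng(N)$.*

*ii. $g(x)\ge-Cn^{-3}g(N)$ for $x\notin\{1,2,N-2,N-1\}$.*

*iii. $g(x)\ge-Cn^{-2}g(N)$ for all $x$, unless $f=P_{N,\alpha}$. In that case $g(M)=0$ and $g(x)\ge-\zeta_ng(N)$, with equality at $x=N-1$ for a suitable $\alpha$.*

**Proof.** We have $f(0)=0$, so $g(N)=f(N)/2$. Moreover,

$$P_{r,\alpha}(N)=\alpha^2\binom Nr+N\binom N{r-1}\ge2|\alpha|\binom N{r-1},\qquad Q_r(N)=N^2\binom{N-1}{r-2}. \tag{3.5}$$

For $x\le3N/4$, we have $\binom xj\le(3/4)^j\binom Nj$. Together with $\binom N{r-2}\le N\binom N{r-1}$, this gives

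$$|f(x)|\le CN^2(3/4)^rf(N)\le\tfrac12\eta_nf(N).$$

This proves the first claim of part i. The second follows from $|g|\le g(N)$ and equation 2.2.

It remains to bound $f(x)$ from below at $x=N-h$, where $1\le h<N/4$. The function $U_r$ is nonnegative. Put $v=N-r+1$. If $v\ge2h$, then

$$Q_r(x)=\binom x{r-2}\big(x(v-h+1)-h^2\big)\ge0,$$

$$\min_\alpha P_{r,\alpha}(x)=\binom x{r-1}\left(x-\frac{h^2(x+1)}{(v-h)(v-h+1)}\right)\ge0.$$

If $v<2h$, we discard the nonnegative terms and use equation 3.5:

$$\frac{P_{r,\alpha}(x)}{P_{r,\alpha}(N)}\ge-h\frac{\binom vh}{\binom Nh}\ge-h\Big(\frac{2h}N\Big)^h,\qquad 
\frac{Q_r(x)}{Q_r(N)}\ge-\frac{h^2}{N^2}\frac{\binom v{h-1}}{\binom{N-1}{h-1}}\ge-\frac{h^2}{N^2}\Big(\frac{2h}N\Big)^{h-1}.$$

Since $2h/N<1/2$, both ratios are at least $-Cn^{-3}$ for $h\ge3$ and at least $-Cn^{-2}$ for $h=2$. For $h=1$, the second is at least $-N^{-2}$, and the first can be negative only if $v=1$, that is, $r=N$.

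Finally, $P_{N,\alpha}$ vanishes for $x\le N-3$. At $N-2$, $N-1$, and $N$, it takes the values $4$, $2\alpha+2N-2$, and $\alpha^2+N^2$. The minimum of $(2\alpha+2N-2)/(\alpha^2+N^2)$ over $\alpha$ is $-\zeta_n$. ∎

**Theorem 1.** *Let $n\ge n_0$ and $m\ge2$, and suppose that a balanced set of $m$ partitions exists. The following statements hold for every distribution, symmetric algorithm, and square-integrable loss.*

*i. For every block-regularized $\mathbb S^b$ and every separated $\mathbb S$, including $\mathbb S=\mathbb S^b$,*

$$V(\mathbb S^b)\le\Big(1+\frac{C(\log m)^4}{n^2}\Big)V_{\rm rand},\qquad V^*\le\Big(1+\frac{C(\log m)^4}{n^2}\Big)V(\mathbb S).$$

*ii. For every set $\mathbb S$ of $m$ partitions,*

$$V^*\le\frac{V(\mathbb S)}{1-(m-1)\zeta_n}.$$

*iii. If $\kappa\ge\exp(-n^{1/6})$, then $V_{\rm rand}>V(\mathbb S^b)\ge V^*$ for every block-regularized $\mathbb S^b$. If $\kappa\ge32/n$, then also $V(\mathbb S)>V^*$ for every unbalanced set $\mathbb S$ of $m$ partitions.*

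**Proof.** As in Wang et al. (2017), a convex function $\tilde g$ on $\{0,\dots,N\}$ that is symmetric about $M$ satisfies

$$\tilde g(M)\le\tilde g(x)\ \text{ for all }x,\qquad \tilde g(M+d)\le E\tilde g(M+X)\ \text{ for }|d|\le E|X|. \tag{3.6}$$

The second statement is Jensen's inequality for $|X|$, after linear interpolation of $\tilde g$.

*Part i.* It suffices to treat each component separately. There are three cases.

First, consider a low-order component with $c_1\ge0$. By equation 3.2, $\delta^2g(M+d)=\sum_{k\ge1}c_kB_{k-1}(d)$. By equation 3.1, equation 3.4 applies with $w_k=B_{k-1}(d)$ and $\varrho=\frac12$. It gives

$$\delta^2g(M+d)\ge c_1/2\qquad(|d|\le M). \tag{3.7}$$

Thus $g$ is convex, and both inequalities hold with factor 1.

Second, consider a low-order component with $c_1<0$. Lemma 2 gives $c_2\ge4|c_1|/M$. Applying equation 3.4 with $l=2$,

$$\delta^2g(M+d)\ge c_1+\frac{c_2d^2}4\ge|c_1|\Big(\frac{d^2}M-1\Big).$$

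The right side is the second difference of $|c_1|(d^2-t)^2/(12M)$, where $t=3M+\frac12$. We split

$$(d^2-t)^2=(d^2-t)_+^2+(t-d^2)_+^2.$$

The first summand is convex in $d$, and the second lies in $[0,12M^2]$. Hence $g$ is a symmetric convex function plus a function with values in $[0,M|c_1|]$. By equation 3.6,

$$V^*\le V(\mathbb S)+M|c_1|\ \text{ for all }\mathbb S,\qquad V(\mathbb S^b)\le V_{\rm rand}+M|c_1|.$$

Lemma 2 also gives $V^*\ge(1+2^r/m)M^r/r!$. Therefore

$$\varepsilon\triangleq\frac{M|c_1|}{V^*}\le\frac{3r^4}{M^2(1+2^r/m)}\le\frac{C(\log m)^4}{n^2}.$$

For the last step, either $r\le2\log_2m$ or $2^r/m\ge2^{r/2}$. Since $\varepsilon\le\frac12$, we obtain $V^*\le(1+2\varepsilon)V(\mathbb S)$ for all $\mathbb S$. Averaging over $\mathbb S$ gives $V^*\le2V_{\rm rand}$, and so $V(\mathbb S^b)\le(1+2\varepsilon)V_{\rm rand}$.

Third, consider a high-order component. By lemma 3(i) and $m<n$, each of $V^*$, $V(\mathbb S^b)$, and $V_{\rm rand}$ equals $(1+O(n\eta_n))g(N)/m$. By lemma 3(ii), a separated set has $V(\mathbb S)\ge(1-Cn^{-2})g(N)/m$. This completes part i.

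*Part ii.* Note that $(m-1)\zeta_n<1$. For low-order components, the argument above did not use separation. Together with lemma 3(iii), it shows that every component other than $P_{N,\alpha}$ satisfies

$$V^*\le(1+Cm/n^2)V(\mathbb S)\le(1+(m-1)\zeta_n)V(\mathbb S),$$

which is stronger than required. For $P_{N,\alpha}$, lemma 3(iii) gives $V^*=g(N)/m$ and $V(\mathbb S)\ge(1-(m-1)\zeta_n)g(N)/m$.

*Part iii.* Write $g=g_L+g_H$, collecting low and high orders. Since $g_L(N)\ge g_L(M)$, lemma 3(i) gives $g_H(N)\le2W$. Consequently,

$$|g_H(M+d)|\le2\eta_nW\quad(|d|\le M/2),\qquad |Eg_H(M+X)|\le4\eta_nW. \tag{3.8}$$

The hypothesis implies $\eta_n=o(\kappa/M^2)$. The coefficient $c_1$ of $g_L$ therefore satisfies

$$c_1=2\big(g_L(M+1)-g_L(M)\big)\ge2\kappa W/M^2-8\eta_nW\ge\kappa W/M^2.$$

Equation 3.7 used only lemma 2(i) and $c_1\ge0$, so it applies to the sum $g_L$. Hence $g_L(M+d)-\kappa Wd^2/(4M^2)$ is convex. By equation 3.6,

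$$g_L(M+d)-g_L(M)\ge\frac{\kappa Wd^2}{4M^2}\qquad(|d|\le M),$$

$$Eg_L(M+X)-g_L(M+d)\ge\frac{\kappa W\,\mathrm{Var}|X|}{4M^2}\qquad(|d|\le E|X|).$$

As $\mathrm{Var}|X|\to\infty$, these margins exceed the errors in equation 3.8. Thus $g(M+d)>g(M)$ for $0<|d|\le M/2$, and $Eg(M+X)>g(M+d)$ for $|d|\le E|X|$. This proves the first claim.

For $|d|>M/2$, lemma 3 gives

$$g(M+d)-g(M)\ge\frac{\kappa W}{16}-2(\zeta_n+\eta_n)W.$$

Since $\zeta_n+\eta_n<1/n$, the right side is positive when $\kappa\ge32/n$. In that case, $M$ is the unique minimizer of $g$. ∎

The condition in part iii can be checked from pairwise interactions. Let $W_2$ be the contribution to $W$ of the components of order two. The second differences of $U_2$, $P_{2,\alpha}$, and $Q_2$ are the constants $1$, $(\alpha-2)^2$, and $0$. With the kernels from the proof of lemma 1,

$$W_2=\frac{M^2}2\,E(a_2-2s_2)^2. \tag{3.9}$$

**Corollary 1.** *If $W>0$, then $\kappa\ge W_2/W-28/n$. In particular, both conclusions of theorem 1(iii) hold when $W_2/W\ge60/n$.*

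**Proof.** The product $\kappa W$ is the sum of $M^2c_1/2$ over the components, and those of order two contribute $W_2$. By lemma 2(ii), a low-order component with $c_1<0$ has $g(N)-g(M)\ge(1-o(1))2^rM^r/r!$. For this component,

$$\frac{M^2|c_1|/2}{g(N)-g(M)}\le(1+o(1))\frac{r(r-1)(r-2)(r-3)}{2^rM}\le\frac{27}n,$$

because $r(r-1)(r-2)(r-3)2^{-r}\le105/16$. By equation 3.8, which does not depend on $\kappa$, the high orders contribute at least $-4M^2\eta_nW\ge-W/n$. ∎

**Corollary 2.** *Under squared loss, both conclusions of theorem 1(iii) hold for mean regression with a nonconstant response having a finite fourth moment. They also hold for least squares in the linear model with centered, nondegenerate gaussian predictors and independent gaussian noise, in every dimension $1\le p\le n/3$.*

The proof is in the appendix.

**Remark 2.** The loss may take either sign, so theorem 1 also covers the difference between two algorithms. Independent random seeds in the $2m$ fits add the same nonnegative constant to all the variances computed from the seed-averaged loss. Parts i and ii therefore extend to randomized algorithms that are symmetric in distribution.

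## 4 Sharpness of the Variance Bounds

Every $P_{r,\alpha}$ arises from a bounded squared loss. Let each sample have a fair sign $\xi$ as its predictor and $0$ as its response. Let $e_r(S)$ be the $r$th elementary symmetric polynomial in $(\xi_i)_{i\in S}$. For a sufficiently large constant $K_0$, let the algorithm predict the square root of

$$\ell(S,j)=K_0+\alpha e_r(S)+N\xi_je_{r-1}(S). \tag{4.1}$$

The proof of lemma 1 gives $f=P_{r,\alpha}$. Counting common monomials gives

$$\omega=\alpha^2\binom Mr,\qquad \tau=\omega+\alpha N\binom M{r-1},\qquad \omega+\gamma-2\tau=N^2\binom M{r-2}.$$

Similar rules built from products of signs are the extremal examples of Pintelas (2026) and Du et al. (2026).

**Theorem 2.** *Let $n$ and $m$ be as in theorem 1.*

*i. There are an algorithm with $\omega+\gamma>2\tau$ and a separated set $\mathbb S$ such that*

$$V^*\ge\Big(1+\frac{(\log m)^4}{Cn^2}\Big)\max\{V_{\rm rand},V(\mathbb S)\}>0.$$

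*ii. If $m\le N+1$, equality holds in theorem 1(ii) for some algorithm with $V^*>0$ and some $\mathbb S$.*

*iii. For every algorithm with $\kappa<0$, some block-regularized set has $V(\mathbb S^b)<V^*$.*

**Proof.** For part i, use equation 4.1 with $r=\max\{4,\lfloor\frac12\log_2m\rfloor\}$ and $\alpha=2-\theta_1$. Equation 3.3 gives

$$c_1=-(2+o(1))\frac{M^{r-3}}{(r-4)!},\qquad c_2=(16+o(1))\frac{M^{r-4}}{(r-4)!},\qquad |c_k|\le Ck^2\Big(\frac rM\Big)^{2k}\frac{M^r}{r!}\quad(k\ge3).$$

By convergence of moments,

$$EB_1(X)=(1+o(1))\frac M8,\qquad EB_2(X)=(1+o(1))\frac{M^2}{128}. \tag{4.2}$$

By equations 2.2 and 3.1, $\sum_{k\ge3}|c_k|EB_k(X)\le Cr^6M^{r-3}/r!$, which is negligible compared with $M^{r-2}/(r-4)!$. Hence

$$g(M)-Eg(M+X)=\Big(\frac14-\frac18+o(1)\Big)\frac{M^{r-2}}{(r-4)!}.$$

Since $|\alpha|\le r$, we also have $V^*\le C(1+r^22^r/m)M^r/r!\le CM^r/r!$. Thus $V^*-V_{\rm rand}\ge r^4V^*/(Cn^2)$. This gives the claim for $V_{\rm rand}$, which is positive because $Eg(M+X)=(1+o(1))c_0>0$.

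By equation 2.2, a random partition set fails to be separated with probability at most $n^2e^{-M/4}$. As variances are nonnegative, some separated set has $V(\mathbb S)\le V_{\rm rand}/(1-n^2e^{-M/4})$. This proves part i after enlarging $C$.

For part ii, take $r=N$ and the extremal $\alpha$ of lemma 3(iii). Let $S_i=\{1,\dots,N-1\}\cup\{N-1+i\}$. All overlaps equal $N-1$, so $V(\mathbb S)=(1-(m-1)\zeta_n)V^*$.

For part iii, start from a balanced set. In $S_1$, replace one element of $S_1\setminus S_2$ by one of $S_2\setminus S_1$. Now $\phi_{12}=M+1$, and all overlaps are within $1$ of $M$. Since $g(M\pm1)<g(M)$, the variance has decreased. ∎

**Verification of example 1.** For $f=P_{4,0}$, equation 3.3 gives $c_1=-2(M-1)$ and $c_2=16$. Therefore

$$g(M+d)-g(M)=\frac{d^2(2d^2-3M+1)}3,\qquad Eg(M+X)-g(M)=-(1+o(1))\frac{M^2}8. \tag{4.3}$$

In the example, distinct pairs $(S,j)$ give linear forms $u_j+2\sum_{i\in S}u_i$ with distinct integer coefficient vectors of equal positive sum. Any two such vectors are linearly independent. The two fractional parts are then independent and uniform, since all their nontrivial joint Fourier coefficients vanish.

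Given the labels, the losses are thus pairwise independent, with means $(1-y_j\pi_S)/2$. These means are an affine function of equation 4.1 with $r=4$, $\alpha=0$, and $\xi=y$. It follows that $\omega=\tau=0<\gamma$, and that $f(x)=\big(2N\binom N3\big)^{-2}P_{4,0}(x)$ for $x<N$.

The first expression in equation 4.3 is negative for $0<d^2\le EX^2$, which gives the claim about block-regularized sets. The second gives the claim about random partitions, because the overlaps $0$ and $N$ have exponentially small probability and $|g|\le1$. ∎

## 5 Anchored Construction of $\mathbb S^b$

Exact balance can lose to random partitioning by a relative amount of order at least $n^{-2}$. A prescribed imbalance makes the possible loss superpolynomially small. Given a positive integer $d$, an *anchored* partition set is built in two steps.

1. Set aside $4d$ indices. Put $2d$ of them in every $S_i$ and the other $2d$ in every $S_i^c$.
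2. Divide the remaining $n-4d$ indices according to a balanced set of $m$ partitions.

Every overlap is then $2d+(n-4d)/4=M+d$.

Step 2 can be carried out with the orthogonal arrays of Wang et al. (2017) whenever $n-4d$ is divisible by a power of two exceeding $m$. For $2\le m\le\sqrt n/50$, we can always arrange this with $0.75\sqrt n\le4d\le0.79\sqrt n$. The resulting set is block-regularized, because $4E|X|\sim\sqrt{2n/\pi}$ and $\sqrt{2/\pi}>0.79$. It satisfies the hypothesis of part i below, because $0.75^2>3-\sqrt6$.

**Theorem 3.** *Let $\mathbb S$ consist of $m$ partitions, $2\le m<n$, and put $\lambda_{ij}=16(\phi_{ij}-M)^2/n$.*

*i. Fix a compact interval $J\subset(3-\sqrt6,\,1)$. If $n\ge n_0(J)$ and all $\lambda_{ij}\in J$, then for every distribution, symmetric algorithm, and square-integrable loss,*

$$V(\mathbb S)\le\big(1+e^{-n^{1/6}}\big)V_{\rm rand}.$$

*ii. Fix $0\le\lambda_0<3-\sqrt6$. If $n\ge n_0(\lambda_0)$ and the average of the $\lambda_{ij}$ is at most $\lambda_0$, then some algorithm has $V(\mathbb S)\ge(1+c/n^2)V_{\rm rand}>0$, where $c>0$ depends only on $\lambda_0$.*

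**Proof.** For a high-order component, part i follows from lemma 3(i). For a low-order component, let $d$ be an integer with $\lambda=4d^2/M\in J$. Put $w_k=EB_k(X)-B_k(d)$ for $k\le R$, and $w_k=0$ otherwise. It suffices to show that

$$Eg(M+X)-g(M+d)=\sum_{k\ge1}c_kw_k\ge0.$$

By equation 4.2,

$$w_1=(1-\lambda+o(1))\frac M8,\qquad w_2=(3-\lambda^2+o(1))\frac{M^2}{384}.$$

Since $R^2=o(M)$, we have $E(X^2-R^2)_+^2=(3+o(1))(M/4)^2$. For $2\le k\le R$, Jensen's inequality then gives

$$(2k)!\,EB_k(X)\ge E(X^2-R^2)_+^k\ge\big(E(X^2-R^2)_+^2\big)^{k/2}\ge2(M/4)^k\ge2\,(2k)!\,B_k(d).$$

Hence $w_k\ge\frac12EB_k(X)>0$. Bounding $EB_{k+1}(X)$ by equation 2.2 and by equation 3.1, respectively, we obtain

$$\frac{w_{k+1}}{w_k}\le\min\Big\{(2k)!\,M,\ \frac{M^2}{k^2}\Big\}.$$

This is $o(M^2)$ uniformly in $k$, by the first bound for bounded $k$ and the second for large $k$. Also $w_2/w_1=O_J(M)$. Thus equation 3.4 applies with $\varrho\to0$.

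If $c_1\ge0$, equation 3.4 with $l=1$ finishes the proof. If $c_1<0$, we take $l=2$ and use lemma 2(ii):

$$\sum_{k\ge1}c_kw_k\ge c_1w_1+(1-o(1))c_2w_2\ge\frac{M^{r-2}}{24\,(r-4)!}\big(6\lambda-\lambda^2-3+o(1)\big).$$

The quadratic has roots $3\pm\sqrt6$, so it is bounded below by a positive constant on $J$. This proves part i.

For part ii, take $f=P_{4,0}$. Equation 4.3 gives

$$g(\phi_{ij})-Eg(M+X)\ge\frac{M^2}{24}\big(\lambda_{ij}^2-6\lambda_{ij}+3+o(1)\big).$$

The quadratic is convex, and it is decreasing on $[0,3]$. Its average over $i\ne j$ is therefore at least $\lambda_0^2-6\lambda_0+3>0$. Since $0<V_{\rm rand}\le g(N)\le CM^4$, equation 2.1 gives the claim. ∎

**Remark 3.** This protection has a cost. When $g$ is a convex quadratic, a set whose $\lambda_{ij}$ have average $\lambda$ achieves a fraction $1-\lambda+o(1)$ of the reduction $V_{\rm rand}-V^*$. By theorem 3, the supremum of the limiting fractions compatible with the guarantee in part i is $\sqrt6-2\approx0.45$. When the condition of corollary 1 holds, exact balance is the better choice.

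## 6 Conclusion

For all symmetric algorithms, the ordering of random, block-regularized, and balanced partitions holds up to a relative error of order $(\log m)^4/n^2$, and this order cannot be reduced. The condition $\omega+\gamma>2\tau$ does not imply the exact ordering. That ordering fails when $\kappa<0$ and holds when $\kappa\ge\exp(-n^{1/6})$. Balanced sets are the only variance minimizers when $\kappa\ge32/n$, which includes gaussian least squares in dimensions up to $n/3$. Anchoring about $0.75\sqrt n$ samples gives a scheme that is essentially never worse than random partitioning.

The threshold $n_0$ is independent of the algorithm, the loss, the distribution, and $m$. We have not optimized it, and the value implied by the proofs is very large. Obtaining numerically useful constants for moderate samples remains open.

## Appendix: Proof of Corollary 2

By corollary 1, it suffices to bound $W_2/W$ below by a positive absolute constant.

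### A.1 Mean Regression

We may assume $Ey=0$. The loss $(y_j-\bar y_S)^2$ has no kernels of order above two. Its second-order kernels are $a_2=2y_1y_2/N^2$ and $s_2=-2y_1y_2/N^2$. By equation 3.9, $W=W_2>0$.

### A.2 Multivariate Linear Regression

After a linear change of variables, $y=\boldsymbol x^\top\boldsymbol\beta+\epsilon$ with independent $\boldsymbol x\sim\mathcal N(0,I_p)$ and $\epsilon\sim\mathcal N(0,1)$, where $p\le2N/3$. For $S=\{1,\dots,N\}$, put

$$H=\sum_{i\in S}\boldsymbol x_i\boldsymbol x_i^\top,\qquad \boldsymbol u=H^{-1}\sum_{i\in S}\boldsymbol x_i\epsilon_i.$$

Then $\ell(S,j)=(\epsilon_j-\boldsymbol x_j^\top\boldsymbol u)^2$.

*Upper bound on $W$.* The terms $\epsilon_j^2$ contribute the same amount to $\hat\mu(S)$ for every $S$. By definition 3,

$$W\le2\,\mathrm{Var}\Big(\frac1N\sum_{j\notin S}\big(\ell(S,j)-\epsilon_j^2\big)\Big)=2\,\mathrm{Var}\|\boldsymbol u\|^2+\frac2N\,E\big(4\|\boldsymbol u\|^2+2\|\boldsymbol u\|^4\big).$$

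The variable $\|\boldsymbol u\|^2$ is distributed as a ratio $\chi^2_p/\chi^2_{N-p+1}$ of independent variables. Thus

$$E\|\boldsymbol u\|^2=E\,\mathrm{tr}H^{-1}=\frac p{N-p-1},\qquad \mathrm{Var}\|\boldsymbol u\|^2=\frac{2p(N-1)}{(N-p-1)^2(N-p-3)}.$$

Hence the loss is square integrable, and $W\le Cp/N^2$.

*Lower bound on $W_2$.* The kernel $\psi(z_1,z_2)=\epsilon_1\epsilon_2\,\boldsymbol x_1^\top\boldsymbol x_2$ is symmetric, integrates to zero in each argument, and has $E\psi^2=p$. By orthogonality of the Hoeffding kernels,

$$E\,s_2\psi=\frac1NE\big[\ell(S,j)\psi(z_1,z_j)\big]=-\frac2NE\,\boldsymbol x_1^\top H^{-1}\boldsymbol x_1=-\frac{2p}{N^2}.$$

Similarly, since $\sum_{i,k\in S}(\boldsymbol x_i^\top H^{-2}\boldsymbol x_k)(\boldsymbol x_k^\top\boldsymbol x_i)=p$,

$$E\,a_2\psi=2E\big[(\boldsymbol x_1^\top H^{-2}\boldsymbol x_2)(\boldsymbol x_2^\top\boldsymbol x_1)\big]=\frac{2(p-D)}{N(N-1)},\qquad D=N\,E\big[\|\boldsymbol x_1\|^2\,\boldsymbol x_1^\top H^{-2}\boldsymbol x_1\big].$$

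By rotation invariance, $H^{-1/2}\boldsymbol x_1$ is independent of $H$ and is distributed as the first $p$ coordinates of a uniform unit vector in $\mathbb R^N$. The fourth moments of that vector give

$$D=\frac{E[\mathrm{tr}H\;\mathrm{tr}H^{-1}]+2p}{N+2}.$$

The variable $\mathrm{tr}H\sim\chi^2_{Np}$ is independent of $H/\mathrm{tr}H$, so $E[\mathrm{tr}H\;\mathrm{tr}H^{-1}]=(Np-2)E\,\mathrm{tr}H^{-1}$. Therefore

$$D=p\,\frac{(N-2)(p+2)}{(N+2)(N-p-1)}\le(2+o(1))p.$$

It follows that $E(a_2-2s_2)\psi\ge(2-o(1))p/N^2\ge p/N^2$. By the Cauchy–Schwarz inequality, $E(a_2-2s_2)^2\ge p/N^4$. Equation 3.9 now gives $W_2\ge p/(8N^2)\ge W/C$. ∎
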